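# Privacy Fees Versus Execution Risk: An Exact Law for Market Makers of Constant Liquidity

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant function market maker (CFMM) can hide trades by adding noise to its reserves. The noise creates arbitrage, and Goyal and Ramseyer showed that the fee covering it is inversely proportional to the liquidity $L$. We show that this fee can be exchanged for uncertainty in the execution price, and we find the exchange rate.

We consider all randomized mechanisms that fill irrevocable orders of any size with expected slippage at most that of liquidity $L$. For constant liquidity and Gaussian differential privacy, we characterize exactly the personalized schedules of privacy, fees and price variance that keep the expected additional arbitrage bounded. Suppose every order is hidden to within standard deviation $a$, and every price has variance $\sigma^2$ given the full history. The least fee is then $a^2/(2L)-L\sigma^2/2$ for $\sigma^2\le a^2/(2L^2)$, and $a^4/(8L^3\sigma^2)$ otherwise. In the second range, batching $n$ orders divides the fee by $n$, and no other use of that delay does better.

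The optimal mechanism feeds each price error back into its hidden state. Without delay, it achieves the same fee on every curve of liquidity at least $L$. Under pure $\varepsilon$-differential privacy with $\varepsilon\le1$, the law holds up to constant factors.

## 1 Introduction

A CFMM trades two assets along a fixed curve. Its price is a function of its reserves, so anyone who looks at the price before and after a trade learns the size of the trade. Angeris, Evans and Chitra [1] showed that encrypting the reserves does not help. They suggested two remedies, random prices and batching, without proving guarantees for either. They also warned that fresh randomness in prices can be averaged away.

Goyal and Ramseyer [12] priced a third remedy. After each order, their pool makes a random trade with a hidden account. An arbitrageur profits by undoing that trade, so the trader pays a *privacy fee* equal to this expected profit. For noise of variance $a^2$ in a pool of constant liquidity $L$, the fee is $a^2/(2L)$.

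Their analysis concerns one family of mechanisms. It leaves open what privacy costs when any mechanism is allowed, and how the three remedies compare. We answer these questions.

### 1.1 Our Contributions

We allow any mechanism that fills irrevocable orders of any size with bounded expected slippage (§3). Its *execution risk* is the variance of the price given the order and the entire history. The mechanism of [12] has zero execution risk.

**An exact characterization.** Each trader may have her own privacy level, fee and tolerance for risk. For constant liquidity and Gaussian privacy, such a schedule can be offered if and only if the fees can finance noise that keeps one explicit scalar recursion finite (Theorem 4.1). The state of this recursion is a *privacy debt* owed to earlier traders.

**The price of privacy.** In the same setting, with equal demands, the least fee is

$$\Gamma^*=\begin{cases}\dfrac{a^2}{2L}-\dfrac{L\sigma^2}{2}, & \sigma^2\le \dfrac{a^2}{2L^2},\\[2ex] \dfrac{a^4}{8L^3\sigma^2}, & \sigma^2\ge \dfrac{a^2}{2L^2}\end{cases}\tag{1}$$

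(Theorem 4.6). So the fee of [12] is optimal among all mechanisms with firm prices. At any fixed positive risk, however, the fee eventually falls as $L^{-3}$ rather than $L^{-1}$. If prices may be fixed with a delay of $n$ orders, then in the second range the optimum satisfies

$$\text{fee}\times\text{price variance}\times\text{delay}=\frac{a^4}{8L^3}$$

(Theorem 4.10).

**Other curves, quotes and pure privacy.** The fee (1) suffices on every curve of liquidity at least $L$. It is also necessary in a deep-pool limit, for pools started at their least liquid state (Theorem 4.9). If risk is measured against a public quote, the fee (1) is attained up to a factor $1+o(1)$ as $L\sigma/a\to\infty$ (Theorem 4.11). Under pure privacy with $\varepsilon\le1$, the notion used in [12], it is attained up to a constant factor (Theorem 4.12).

The main idea is simple. Each trade is filled at a slightly wrong price, and the hidden state then moves a small fraction $k$ of the way toward that price. An adversary who averages many prices learns the current state, but by then the state has forgotten the order she wanted to learn. Only the move of the state can be arbitraged, and its variance carries a factor $k^2$.

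### 1.2 Related Work

#### 1.2.1 Prediction Markets

Cummings, Pennock and Wortman Vaughan [5] proved that fee-free noisy cost-function markets cannot combine bounded loss with a fixed privacy level. Frongillo and Waggoner [11] obtained both by charging a fee and using tree-structured noise. In both papers traders know the price before trading. The second also caps trade sizes, so our lower bounds do not apply to it. Corollary 4.8 finds how much execution risk is needed to remove fees in our model.

#### 1.2.2 Decentralized Finance

The closest work is [12]. We take from it the notions of additional arbitrage and priceability. Lemma 4.4 is essentially its fee calculation, and Lemma 4.2 extends its zero-mean theorem to general mechanisms.

Chitra, Angeris and Evans [4] split and shuffle the trades in a block, and bound the resulting price discrepancy. Nakamura [16] computes the loss of a Bayesian market maker that prices on noisy order flow. These papers analyze particular pricing rules. To our knowledge, the optimal trade-off between fees and execution risk has not been determined before. The division of price noise into permanent and transient parts is classical [13].

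#### 1.2.3 Differential Privacy

Feeding output noise back into a hidden state, so that sensitivity decays, appears in private consensus [14, 17]. Our privacy analysis also resembles amplification by iteration [9]. The pure mechanism combines binary tree counters [2, 7] with randomized telescoping sums [18].

## 2 Preliminaries

### 2.1 Constant Function Market Makers

A CFMM trades an asset $X$ against a numeraire $Y$. Its state $x\in\mathbb R$ is its reserve of $X$ minus the initial reserve. Its *spot price* $P(x)$ is nonincreasing, and we write $p_0=P(0)$. A sale of $\Delta$ units at state $x$ (a purchase if $\Delta<0$) has average price

$$\bar P(x,\Delta)=\int_0^1P(x+s\Delta)\,ds .$$

The CFMM has *liquidity at least $L$* if $P$ is $(1/L)$-Lipschitz. In that case $\bar P$ is nonincreasing in both arguments, $(1/L)$-Lipschitz in $x$, and $1/(2L)$-Lipschitz in $\Delta$. The logarithmic market scoring rule is an example. So is a constant product curve on a compact range of positive prices, continued at constant price outside that range.

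The CFMM has *constant liquidity $L$* if $P(x)=p_0-x/L$. As in [12], an operator ensures that the pool never runs out of either asset.

At true price $\hat p$, the ordinary arbitrage profit is

$$\mathrm{Arb}(\hat p)=\sup_x\int_0^x(P(y)-\hat p)\,dy .$$

For constant liquidity it equals $L(\hat p-p_0)^2/2$.

### 2.2 Differential Privacy

Two distributions are *$\mu$-close* if one randomized map sends $N(0,1)$ to the first and $N(\mu,1)$ to the second [6]. They are *$\varepsilon$-indistinguishable* if their likelihood ratio lies in $[e^{-\varepsilon},e^{\varepsilon}]$ [8].

**Fact 2.1** (fully adaptive composition [19, Theorem 1]; see also [15]). Let two processes emit Gaussian observations. Suppose that, given any common past, their $j$-th observations have the same covariance and have means at standardized distance $\mu_j$. The number $\mu_j$ may depend on the past. If always $\sum_j\mu_j^2\le\mu^2$, then the processes are $\mu$-close.

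**Fact 2.2** (Chapman and Robbins [3]). For distributions $F,F'$ and a statistic $T$ of finite variance under $F$,

$$(\mathbb E_{F'}T-\mathbb E_FT)^2\le\chi^2(F'\|F)\,\mathrm{Var}_FT .$$

For $\mu$-close distributions, data processing gives $\chi^2\le e^{\mu^2}-1$. For $\varepsilon$-indistinguishable ones, the range of the likelihood ratio gives $\chi^2\le(e^\varepsilon-1)(1-e^{-\varepsilon})=4\sinh^2(\varepsilon/2)$.

## 3 Model

### 3.1 System Model

A *mechanism* is any randomized algorithm with private memory that proceeds as follows in rounds $t=1,2,\dots$

1. It posts a public message.
2. Trader $t$ submits an irrevocable order $\Delta_t\in\mathbb R$.
3. It fills the order at a unit price $R_t$, charges a fixed fee $\gamma_t\ge0$, and gives the trader a private receipt that includes $R_t$.

A zero order also receives a price; it stands for an arbitrarily small trade. We assume that prices are integrable whenever orders are bounded.

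The *history* $\mathcal F_t$ consists of all messages, orders and receipts that precede the $t$-th order. Let $\Pi_t(\Delta)$ be the expected value of $R_t$ given the history and the order $\Delta$. A pool could disguise a fee as slippage, so we require that expected slippage be at most that of liquidity $L$:

$$\Delta\,\Pi_t(\Delta)\ \ge\ \Delta\,\Pi_t(0)-\frac{\Delta^2}{2L}.\tag{2}$$

**Definition 3.1.** The *execution risk* in round $t$ is at most $\sigma_t^2$ if $\mathbb E(R_t-\Pi_t(\Delta_t))^2\le\sigma_t^2$ however the orders are chosen. The *quote error* is at most $\sigma_t^2$ if the same holds with $\Pi_t$ replaced by a price schedule posted in the $t$-th message.

Execution risk is never larger than quote error, so our lower bounds apply to both. Throughout we write $r_t=L^2\sigma_t^2$.

### 3.2 Adversary Attack Model

To attack trader $t$, Eve adaptively places all other orders. She sees all messages and every receipt except the $t$-th. In [1, 12] she may also query the exact spot price. Here she can do so only if the mechanism chooses to post it.

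**Definition 3.2.** Trader $t$ is *$a$-private* if, for any two orders $\Delta,\Delta'$ of hers, Eve's views up to any round are $(|\Delta-\Delta'|/a)$-close. The case $a=0$ imposes no requirement. She is *$(\tau,\varepsilon)$-private* if the views are $\varepsilon$-indistinguishable whenever $|\Delta-\Delta'|\le\tau$.

Thus $a$-privacy means that Eve learns no more than she would from $\Delta+N(0,a^2)$. The second notion protects every masking interval of length $\tau$.

### 3.3 Arbitrage and Additional Arbitrage

An arbitrageur places all orders and sees the whole history. His orders and his number of rounds are bounded, by constants of his choice. He ends in some round $\theta$ with a *closing trade*, which he declares before seeing its price. Like the final non-private trade in [12], it carries no fee.

**Definition 3.3.** The *additional arbitrage* is at most $A$ if, for every $\hat p\in\mathbb R$ and every such strategy,

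$$\mathbb E\Big[\sum_{t\le\theta}\Delta_t(R_t-\hat p)-\sum_{t<\theta}\gamma_t\Big]\le\mathrm{Arb}(\hat p)+A .$$

The mechanism is *priceable* if this holds with $A=0$.

### 3.4 The Feedback Mechanism

The mechanism has parameters $r_t,q_t\ge0$ and $k_t,\beta_t\in[0,1]$. It keeps a hidden state $M_t$, with $M_1=0$. On receiving $\Delta_t$, it does the following.

1. Draw independent $e_t\sim N(0,r_t)$ and $g_t\sim N(0,q_t)$.
2. Fill the order at $R_t=\bar P(M_t,\Delta_t)-e_t/L$.
3. Issue the receipt $(R_t,\ g_t+\beta_tM_t)$.
4. Set $M_{t+1}=M_t+\Delta_t+k_te_t+g_t$.

The noise added to the state has variance $v_t=k_t^2r_t+q_t$. By induction, the full history determines $M_t$. Hence $\Pi_t(\Delta)=\bar P(M_t,\Delta)$, condition (2) holds when the liquidity is at least $L$, and the execution risk is $r_t/L^2$.

## 4 Priceability under Execution Risk

For $D,v,r\ge0$, define the *interest*

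$$I(D,v,r)=\sup_{y\ge0}\big\{2y(D-\sqrt{vr})-y^2(r-D)\big\}.$$

It equals $(D-\sqrt{vr})_+^2/(r-D)$ if $r>D$. It is $0$ if $r=D\le v$, and it is infinite otherwise.

**Theorem 4.1.** Let the CFMM have constant liquidity $L$. Fix $A\ge0$ and nonnegative sequences $a_t,\sigma_t,\gamma_t$. The following are equivalent.

(i) Some mechanism has fees $\gamma_t$, execution risks at most $\sigma_t^2$ and additional arbitrage at most $A$, and makes each trader $t$ $a_t$-private.

(ii) There are numbers $v_t\ge0$ with

$$\sum_{s\le t}v_s\le2L\Big(A+\sum_{s\le t}\gamma_s\Big)\quad\text{for all }t\tag{3}$$

such that the following sequence stays finite:

$$D_1=0,\qquad D_{t+1}=\Big(\max\{a_t^2,\ D_t+I(D_t,v_t,r_t)\}-v_t\Big)_+ .\tag{4}$$

Condition (ii) is also necessary for $(\tau_t,\varepsilon_t)$-privacy, with $a_t=\tau_t/(2\sinh(\varepsilon_t/2))$.

The debt $D_t$ is the variance with which the state must remain hidden to protect earlier traders. Every new price reveals something about the state, which adds interest. Noise in the state pays the debt down, and fees pay for that noise.

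We first prove necessity. For an arbitrary mechanism at constant liquidity, put

$$z=L(p_0-\hat p),\qquad Z_t=L(p_0-R_t),\qquad M_t=L(p_0-\Pi_t(0)).$$

**Lemma 4.2.** Suppose the additional arbitrage is at most $A$. Fix a deterministic sequence of orders, and let $S_t=\sum_{s<t}\Delta_s$. Then $N_t=M_t-S_t$ is a zero-mean $(\mathcal F_t)$-martingale, and $\mathbb EN_t^2\le2L(A+\sum_{s<t}\gamma_s)$.

*Proof.* Multiply all money by $L$. Then $\mathrm{Arb}(\hat p)$ becomes $z^2/2$. By (2), an order $\Delta$ in round $t$ has conditional expected profit at least $\Delta(z-M_t)-\Delta^2/2$ before fees.

Let $\theta$ be a bounded stopping time. The arbitrageur follows the fixed sequence before round $\theta$. In expectation this earns at least

$$zS_\theta-S_\theta^2/2-\sum_{s<\theta}\Delta_sN_s .$$

He closes with the order $z-M_\theta$, clipped to $[-K,K]$. The lower bound on the profit of this order is nonnegative and increases to $(z-S_\theta-N_\theta)^2/2$ as $K\to\infty$. Adding the two parts and using monotone convergence,

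$$\mathbb E\Big[\tfrac12N_\theta^2+(S_\theta-z)N_\theta-\sum_{s<\theta}\Delta_sN_s\Big]\le L\,\mathbb E\Big[A+\sum_{s<\theta}\gamma_s\Big].\tag{5}$$

This holds for every real $z$, so $\mathbb EN_\theta=0$.

For $B\in\mathcal F_t$, compare $\theta=t$ with $\theta=t+\mathbf 1_B$. This gives $\mathbb E[(N_{t+1}-N_t)\mathbf 1_B]=0$, which is the martingale property. Finally, (5) with $\theta=t$ gives the bound on $\mathbb EN_t^2$. ∎

Now let all orders be zero, and put

$$e_t=Z_t-M_t,\qquad w_t=M_{t+1}-M_t,\qquad v_t=\mathbb Ew_t^2 .$$

Both $e_t$ and $w_t$ are $\mathcal F_{t+1}$-measurable and have mean zero given $\mathcal F_t$. Also $\mathbb Ee_t^2\le r_t$, and Lemma 4.2 gives (3). Define

$$H_t=\inf_c\ \mathbb E\Big(\sum_{s\ge t}c_sZ_s-M_t\Big)^2,$$

where $c$ ranges over finitely supported probability vectors.

**Lemma 4.3.** Under (i), we have $H_t\le r_t$ and, for all $\rho\in[0,1]$,

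$$a_t^2\le v_t+H_{t+1},\qquad H_t\le\big((1-\rho)\sqrt{r_t}+\rho\sqrt{v_t}\big)^2+\rho^2H_{t+1}.\tag{6}$$

The same holds for $(\tau_t,\varepsilon_t)$-privacy, with $a_t$ as in Theorem 4.1.

*Proof.* Taking $c_t=1$ gives $H_t\le r_t$. For a probability vector $c$ on the rounds after $t$, put $U=\sum_{s>t}c_sZ_s-M_{t+1}$. It has mean zero given $\mathcal F_{t+1}$.

Let Eve place zero orders and compute $T=\sum_{s>t}c_sZ_s-M_t$. She can do so because $M_t$ is a function of the history before the $t$-th order. If trader $t$ orders $h$, then Lemma 4.2 gives $\mathbb ET=h$. If $h=0$, then $T=w_t+U$, which has variance $v_t+\mathbb EU^2$.

By Fact 2.2, this variance is at least $h^2/(e^{h^2/a_t^2}-1)$, which tends to $a_t^2$ as $h\to0$. For pure privacy, take $h=\tau_t$ instead. Taking the infimum over $c$ proves the first inequality.

For the second, give weight $1-\rho$ to round $t$ and weights $\rho c_s$ to later rounds. The error is $\big((1-\rho)e_t+\rho w_t\big)+\rho U$. These two terms are orthogonal, and Minkowski's inequality bounds the first. ∎

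*Proof of necessity in Theorem 4.1.* We show by induction that $D_t\le H_t$, which makes $D_t$ finite. Put $\rho=1/(1+y)$ in (6). For all $y\ge0$,

$$H_{t+1}\ge(1+y)^2D_t-(\sqrt{v_t}+y\sqrt{r_t})^2=D_t-v_t+2y(D_t-\sqrt{v_tr_t})-y^2(r_t-D_t).$$

Hence $H_{t+1}\ge D_t+I(D_t,v_t,r_t)-v_t$. Also $H_{t+1}\ge a_t^2-v_t$ and $H_{t+1}\ge0$. So $H_{t+1}\ge D_{t+1}$. ∎

For sufficiency we need two lemmas. Both hold for every CFMM of liquidity at least $L$.

**Lemma 4.4.** Let a mechanism have a state $M_t$ with $M_1=0$. Suppose that, given all earlier randomness and the current order, $R_t$ has mean $\bar P(M_t,\Delta_t)$, and $M_{t+1}-M_t-\Delta_t$ has mean zero and variance $v_t$. If (3) holds, then the additional arbitrage is at most $A$.

*Proof.* Let $G(x)=\int_0^x(P(y)-\hat p)\,dy$. The expected profit before fees is

$$\mathbb E\sum_{t\le\theta}\big[G(M_t+\Delta_t)-G(M_t)\big]=\mathbb E\,G(M_\theta+\Delta_\theta)+\mathbb E\sum_{t<\theta}\big[G(M_t+\Delta_t)-G(M_{t+1})\big].$$

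The first term is at most $\mathrm{Arb}(\hat p)$. For the second, use $G(x+w)\ge G(x)+G'(x)w-w^2/(2L)$. The event $\{t<\theta\}$ is decided before the noise of round $t$ is drawn, so the second term is at most $\mathbb E\sum_{t<\theta}v_t/(2L)$. Now apply (3). ∎

Below, $0/0=0$ and $c/0=\infty$ for $c>0$.

**Lemma 4.5.** In the feedback mechanism, let numbers $D_t\ge0$ satisfy

$$\frac{\lambda^2}{r_t}+\frac{\beta_t^2}{q_t}+\frac{(1-k_t\lambda-\beta_t)^2}{D_{t+1}}\le\frac1{D_t}\tag{7}$$

for all $t$ and all $\lambda\in[0,1]$. At constant liquidity, $\lambda=1$ suffices. Then trader $t$ is $\sqrt{v_t+D_{t+1}}$-private.

*Proof.* Consider two runs whose states in round $s$ are $M$ and $M+d_s$, and which receive the same order $\Delta$. Write

$$L\big(\bar P(M,\Delta)-\bar P(M+d_s,\Delta)\big)=\lambda d_s,\qquad\lambda\in[0,1].$$

At constant liquidity we may take $\lambda=1$. The two receipts are Gaussian with the same covariance. Their means are at squared standardized distance $\mu_s^2=d_s^2(\lambda^2/r_s+\beta_s^2/q_s)$.

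If the two receipts are equal, then the second run drew $e_s-\lambda d_s$ and $g_s-\beta_sd_s$. So the new states differ by $d_{s+1}=(1-k_s\lambda-\beta_s)d_s$. By (7),

$$\mu_s^2+d_{s+1}^2/D_{s+1}\le d_s^2/D_s .\tag{8}$$

Now let trader $t$ order $\Delta$ in the first run and $\Delta+h$ in the second. Fix Eve's coins and the earlier history. She does not see $w_t=k_te_t+g_t\sim N(0,v_t)$. Assume $v_t+D_{t+1}>0$, since otherwise there is nothing to prove, and put $\alpha=v_t/(v_t+D_{t+1})$.

Add to Eve's view an extra observation, equal to $w_t$ in the first run and to $w_t+\alpha h$ in the second. Given a common value of this observation, $d_{t+1}=(1-\alpha)h$. Given common receipts, Eve places the same later orders in both runs. Summing (8), the total squared standardized distance is always at most

$$\frac{\alpha^2h^2}{v_t}+\frac{(1-\alpha)^2h^2}{D_{t+1}}=\frac{h^2}{v_t+D_{t+1}} .$$

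Fact 2.1 applies to the enlarged view, and Eve's actual view is a function of it. ∎

*Proof of sufficiency in Theorem 4.1.* Drop the index $t$ and write $D'=D_{t+1}$. Since $D'$ is finite, $r\ge D$. Run the feedback mechanism with

$$k=\frac{\min\{D,\sqrt{vr}\}}{r},\qquad q=v-k^2r,\qquad\beta=\frac{(1-k)q}{q+D'} .$$

Lemma 4.4 bounds the additional arbitrage. Since $v+D'\ge a^2$, it remains to check (7) at $\lambda=1$ when $D>0$. Its left side is $1/r+(1-k)^2/(q+D')$.

If $r=D$, finiteness forces $v\ge r$. Then $k=1$ and (7) holds. If $r>D$, then $I=(D-kr)^2/(r-D)$, and (4) gives

$$q+D'\ \ge\ D-k^2r+\frac{(D-kr)^2}{r-D}\ =\ \frac{(1-k)^2rD}{r-D}.$$

This rearranges to (7). ∎

### 4.1 Relation Between Privacy Fee, Risk and Liquidity

**Theorem 4.6.** Fix $a>0$ and $\sigma\ge0$, and let $\Gamma^*$ be given by (1).

(a) At constant liquidity $L$, suppose a mechanism has fee $\gamma$ in every round, execution risk at most $\sigma^2$ and finite additional arbitrage. If all traders are $a$-private, then $\gamma\ge\Gamma^*$. The same holds for $(\tau,\varepsilon)$-privacy, with $a=\tau/(2\sinh(\varepsilon/2))$.

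(b) Every CFMM of liquidity at least $L$ has a priceable mechanism with fee $\Gamma^*$ and execution risk $\sigma^2$ in which all traders are $a$-private.

*Proof.* (a) Put $\bar v=2L\gamma$ and $r=L^2\sigma^2$. By (3), the running average of the $v_t$ has upper limit at most $\bar v$.

Average both inequalities of (6) over $t\le T$ and let $T\to\infty$. The $H_t$ are bounded, and $((1-\rho)\sqrt r+\rho\sqrt v)^2$ is concave and nondecreasing in $v$. Therefore

$$a^2\le\bar v+\frac{((1-\rho)\sqrt r+\rho\sqrt{\bar v})^2}{1-\rho^2}\qquad\text{for all }\rho\in[0,1).$$

The choice $\rho=0$ gives $\bar v\ge a^2-r$. This is the claim when $r\le a^2/2$.

Now let $r>a^2/2$. If $\bar v\ge r$, then $\bar v\ge a^4/(4r)$. If $\bar v<r$, take $\rho=1-\sqrt{\bar v/r}$, or let $\rho\to1$ if $\bar v=0$. This gives $a^2\le2\sqrt{\bar vr}$, so again $\bar v\ge a^4/(4r)$.

(b) Use the feedback mechanism with

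$$k=\min\{1,a^2/(2r)\},\qquad q=a^2-2kr,\qquad\beta=0,\qquad D_t=D=k(2-k)r .$$

Then $v+D=a^2$ and $v=2L\Gamma^*$. Whenever $D=k(2-k)r>0$, we have the identity

$$\frac{\lambda^2}{r}+\frac{(1-k\lambda)^2}{D}=\frac{1-2k\lambda(1-\lambda)}{D}.\tag{9}$$

So (7) holds for all $\lambda\in[0,1]$, and it is vacuous if $D=0$. Lemmas 4.4 and 4.5 complete the proof. ∎

For example, take $L=5000$ and $a=2$. This is the local liquidity of a constant product pool holding $10^4$ units at price $1$. Firm prices require a fee of $4\times10^{-4}$. Allowing $\sigma=0.002$ divides that fee by $100$.

The identity (9) also gives a personalized menu on every curve of liquidity at least $L$. The pool fixes $D>0$. A trader with any $a_t$ and any $r_t\ge D$ is served with $k_t=1-\sqrt{1-D/r_t}$ and $\beta_t=0$. She pays $v_t/(2L)$, where

$$v_t=\max\Big\{a_t^2-D,\ \big(\sqrt{r_t}-\sqrt{r_t-D}\big)^2\Big\}.$$

Privacy also becomes cheaper when risk is counted as a cost. Minimizing $\Gamma^*+\kappa\sigma^2$ over $\sigma$ gives the following.

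**Corollary 4.7.** Suppose traders value execution risk at $\kappa\sigma^2$, with $\kappa>0$. At constant liquidity, firm prices minimize fee plus risk cost if and only if $L\le2\kappa$. For $L\ge2\kappa$, the minimum is $a^2\sqrt{\kappa/2}\;L^{-3/2}$.

**Corollary 4.8.** At constant liquidity, fix $a>0$ and let all fees be zero. All traders can be made $a$-private, with finite additional arbitrage and execution risks at most $r_t/L^2$, if and only if $\sum_t1/(1+r_t)<\infty$.

*Proof.* For necessity, (3) gives $\sum_tv_t<\infty$. For any weights $c$ on the rounds after $t$,

$$H_{t+1}\le2\sum_{s>t}c_s^2r_s+2\sum_{s>t}v_s .$$

If the series diverges, weights proportional to $1/(1+r_s)$ on a long window make the first sum arbitrarily small. Then (6) gives $a^2\le2\sum_{s\ge t}v_s$ for every $t$, which is impossible.

For sufficiency, choose $t_0$ with $\sum_{t>t_0}1/r_t<1/a^2$. Take $v_t=a^2$ for $t<t_0$ and $v_t=0$ for $t\ge t_0$. Then $D_{t_0+1}=a^2$, and afterwards $1/D_{t+1}=1/D_t-1/r_t>0$. ∎

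The lower bound extends to other curves as the pool becomes deep. Appendix A gives the proof.

**Theorem 4.9.** Let $P_1$ be nonincreasing and 1-Lipschitz with $P_1'(0)=-1$, and let $P_L(x)=P_1(x/L)$. Fix $a,r,K>0$. Suppose that, along a sequence $L\to\infty$, a mechanism for $P_L$ has constant fee $\gamma_L$, execution risk at most $r/L^2$ and additional arbitrage at most $K/L$, and makes all traders $a$-private. Then $\liminf\gamma_L/\Gamma^*\ge1$, where $\Gamma^*$ is evaluated at $\sigma^2=r/L^2$.

### 4.2 Batching

A mechanism has *delay $n$* if it may wait for $n-1$ further orders before it fixes the price of an order and issues the receipt. The history then contains only the receipts issued so far. We evaluate $\Pi_t$, the execution risk and the closing trade with the order followed by $n-1$ zero orders. Thus the risk excludes price moves caused by later traders. The zero orders after a closing trade are free.

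**Theorem 4.10.** Let the liquidity be constant, $a>0$ and $\sigma^2\ge a^2/(2L^2)$. Consider mechanisms with delay $n$, execution risk at most $\sigma^2$ and finite additional arbitrage, in which all traders are $a$-private. Their least constant fee is

$$\frac{a^4}{8L^3\sigma^2n}.$$

It is attained by a priceable mechanism that publishes all its execution prices.

*Proof.* For the lower bound, insert $n-1$ zero orders after every order, and publish their receipts when they are issued. The result is a mechanism without delay and with fee $n\gamma$. Apply Theorem 4.6(a).

For the upper bound, group the orders into batches of $n$. Submit the net order of each batch to the mechanism of Theorem 4.6(b), which here has $k=a^2/(2r)$ and $q=0$. Fill the whole batch at the resulting price, and publish that price.

Condition (2) holds because $\bar P$ is $1/(2L)$-Lipschitz in the order. Lemma 4.4 applies to the batches, since each batch before the closing one pays $\Gamma^*$ in total.

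Changing one order by $h$ changes the mean price of its batch by $-h/(2L)$. Given a common price, the next states differ by $(1-k/2)h$. By (8), and by (9) with $\lambda=1/2$, the total squared standardized distance is at most

$$h^2\Big(\frac1{4r}+\frac{(1-k/2)^2}{D}\Big)=\frac{h^2(1-k/2)}{k(2-k)r}=\frac{h^2}{a^2}.$$

Fact 2.1 gives $a$-privacy. ∎

### 4.3 Public Quotes and Choice of Noise Distributions

Execution risk is conditional on the full history, which an ordinary trader does not know. She needs a quote. When $L\sigma/a$ is large, accurate quotes cost almost nothing extra.

**Theorem 4.11.** Let the CFMM have liquidity at least $L$, and suppose $u=L^2\sigma^2/a^2\ge10^4$. There is a priceable mechanism with quote error at most $\sigma^2$ in which all traders are $a$-private and all execution prices are public. Its fee is

$$\big(1+O(u^{-1/4})\big)\frac{a^4}{8L^3\sigma^2}.$$

Pure privacy requires different noise, but obeys the same law up to constants.

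**Theorem 4.12.** Let $\tau>0$, $0<\varepsilon\le1$ and $\sigma\ge0$. Every CFMM of liquidity at least $L$ has a priceable mechanism with quote error at most $\sigma^2$ in which all traders are $(\tau,\varepsilon)$-private. Its fee is

$$O\Big(\min\Big\{\frac{\tau^2}{\varepsilon^2L},\ \frac{\tau^4}{\varepsilon^4L^3\sigma^2}\Big\}\Big).$$

At constant liquidity, every such mechanism with a constant fee must charge this much, up to an absolute constant factor.

Appendices B and C give the proofs.

## 5 Conclusions

At constant liquidity, the noise fee of [12] with Gaussian noise is exactly the cost of combining privacy with firm, immediate prices. Giving up firmness or immediacy lowers the fee, at the rates given by Theorems 4.6 and 4.10.

The results have limits. Orders must be irrevocable, since a trader who can cancel after seeing her price faces no execution risk. As in [12], we control only the pool's expected loss. Our noise is unbounded, so a price can occasionally be far from its quote. We have not found the exact fee for a fixed nonlinear curve, for small quote error, or under pure privacy. These questions, and the case of bounded order sizes, remain for future work.

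## A Proof of Theorem 4.9

Suppose $2L\gamma_L\le\bar v$ along a subsequence. We must show $\bar v\ge2L\Gamma^*$, where the right side depends only on $a$ and $r$.

The nondecreasing functions $y\mapsto L(p_0-P_L(y))$ converge locally uniformly to the identity. Hence

$$L\cdot\mathrm{Arb}(p_0-z/L)=z^2/2+\omega_L(z),$$

where $\omega_L(0)=0$ and $\omega_L(z)\to0$ for each $z$. So for each fixed order sequence, (5) holds with right side $K+\bar v\,\mathbb E(\theta-1)/2+\omega_L(z)$.

Take $z=0$ and $\theta=t$. Induction on $t$ bounds $\mathbb EN_t^2$ uniformly in $L$. For the zero sequence the bound is $2K+\bar v(t-1)$.

It follows that, for stopping times $\theta\le t+1$, we have $-z\,\mathbb EN_\theta\le C_t+\omega_L(z)$, with $C_t$ independent of $L$, $z$ and $\theta$. Let $L\to\infty$ and then $z\to\pm\infty$. This gives $\sup_{\theta\le t+1}|\mathbb EN_\theta|\to0$. As in Lemma 4.2,

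$$\mathbb EN_t\to0,\qquad\mathbb E\big|\mathbb E[N_{t+1}-N_t\mid\mathcal F_t]\big|\to0 .$$

Consider the zero sequence and the countably many sequences with a single nonzero order $1/m$, for $m\in\mathbb N$. Under each of them, every $M_s$ is bounded in mean square, and so is $Z_s$ in every round with a zero order. By a diagonal argument, pass to a subsequence along which all finite-dimensional laws of these variables converge weakly. The limits have three properties.

- Under the zero sequence, $e_t$ and $w_t$ have mean zero given $(M_1,Z_1,\dots,M_t)$. This follows by testing against bounded continuous functions and using uniform integrability. By Fatou's lemma, $\mathbb Ee_t^2\le r$ and $\sum_{s<t}\mathbb Ew_s^2\le2K+\bar v(t-1)$.
- If the order in round $t$ is $h$, then $\mathbb EM_t=0$ and $\mathbb EZ_s=h$ for all $s>t$.
- The $\chi^2$ divergence of the law of $(M_t,Z_{t+1},\dots,Z_T)$ under order $h$ from its law under order $0$ is at most $e^{h^2/a^2}-1$. This holds because $\chi^2$ is jointly lower semicontinuous under weak convergence [10].

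These are the only properties used in the proofs of Lemma 4.3 and Theorem 4.6(a). Hence $\bar v\ge2L\Gamma^*$. ∎

## B Proof of Theorem 4.11

Let $\eta=u^{-1/4}\le1/10$ and $r=L^2\sigma^2$, so that $a^2=\eta^4r$. Put

$$D=\frac{a^2}{1-\eta},\qquad s_0=(1-5\eta)r,\qquad s_1=\eta r,\qquad s_2=\frac{a^2}{\eta},\qquad m=\lceil\eta^{-2}\rceil .$$

For $s>D$, let $k(s)=1-\sqrt{1-D/s}$ and $v(s)=k(s)^2s$. Then

$$k(s)(2-k(s))s=D,\qquad v(s)\le\min\Big\{D,\ \frac{D^2}{4(s-D)}\Big\}.$$

**Mechanism.** Run the feedback mechanism with $r_t=s_0$, $k_t=k(s_0)$ and $q_t=\beta_t=0$. After each round, publish $R_t$ and $\Delta_t+N(0,s_2)$.

After every $m$-th round, perform a *refresh*: draw $e\sim N(0,s_1)$, publish $M+e$, and replace $M$ by $M+k(s_1)e$. Let $\hat M$ be the last refresh value (initially $0$) plus the noisy orders published since. Post the quote $\Delta\mapsto\bar P(\hat M,\Delta)$. The history still determines $M$, so (2) holds.

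**Quote error.** The difference $M-\hat M$ is a sum of independent zero-mean noise terms. Its variance is at most $s_1+m(s_2+D)\le5\eta r$. The execution noise is fresh, and $\bar P$ is $(1/L)$-Lipschitz in the state. So the quote error is at most $(s_0+5\eta r)/L^2=\sigma^2$.

**Privacy.** Change one order by $h$. Its noisy copy contributes $h^2/s_2$ to the squared standardized distance. The mean of its execution price changes by $-\lambda h/L$ for some $\lambda\in[0,1/2]$. Given a common price, the states then differ by $(1-k(s_0)\lambda)h$.

By (9), every later trade satisfies (8) with constant debt $D$. So does every refresh, which is the case $\lambda=1$. Applying (9) to the trader's own round as well, the total is at most $h^2/s_2+h^2/D=h^2/a^2$. Fact 2.1 gives $a$-privacy.

**Fee.** Each refresh is paid for by the preceding $m$ rounds. By Lemma 4.4, the mechanism is priceable with fee

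$$\frac{v(s_0)+v(s_1)/m}{2L}=(1+O(\eta))\frac{a^4}{8Lr}.\qquad∎$$

## C Proof of Theorem 4.12

The lower bound is Theorem 4.6(a), because $2\sinh(\varepsilon/2)=\Theta(\varepsilon)$ for $\varepsilon\le1$. We now give the mechanism, without optimizing constants. Let $\mathrm{Lap}(b)$ denote fresh Laplace noise of scale $b$. Put

$$b=24\tau/\varepsilon,\qquad n=2^J,\qquad b_j=2^{(J-j)/4}\,b\quad(0\le j<J),$$

where $J\ge0$ is chosen below.

**State.** Divide time into epochs of $n$ rounds. Within an epoch, $M_t$ is the epoch's public starting state $x_0$ plus the earlier orders of the epoch. When the epoch ends, add $\mathrm{Lap}(b)$ to the state and publish the result.

At each level $j<J$, divide the epoch into blocks of $2^{j+1}$ rounds. When the left half of a block ends, publish the sum of its orders plus $\mathrm{Lap}(b_j)$.

**Prices.** Fix a round with order $\Delta$. If it lies in the right half of its level-$j$ block, let $U_j$ and $\tilde U_j$ be the true and published sums of the left half. Otherwise put $U_j=\tilde U_j=0$. These left halves partition the earlier rounds of the epoch. Define

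$$x^{(j)}=x_0+\sum_{l<j}U_l+\sum_{l\ge j}\tilde U_l,\qquad\delta_j=L\big(\bar P(x^{(j+1)},\Delta)-\bar P(x^{(j)},\Delta)\big).$$

Then $x^{(0)}$ is public, $x^{(J)}=M_t$, and $|\delta_j|\le|U_j-\tilde U_j|$. Post the quote $\bar P(x^{(0)},\cdot)$.

For each level $j$ at which the round lies in a right half, hold an *audit* independently with probability $2^{-j}$. If it is the $m$-th audit at this level in the block, compute $\tilde\delta_j=\delta_j+\mathrm{Lap}(m^2b_j)$. Fill the order at

$$R_t=\bar P(x^{(0)},\Delta)+\frac1L\sum_{j\text{ audited}}2^j\tilde\delta_j .$$

The sum telescopes in expectation, so $R_t$ has conditional mean $\bar P(M_t,\Delta)$. Thus (2) holds. By Lemma 4.4, the fee $b^2/(Ln)$ makes the mechanism priceable.

**Privacy.** Fix the audit coins, which are independent of the orders, and fix Eve's coins. Her view is a function of the published values and of the $\tilde\delta_j$ in her own rounds. Change one order by $h$, where $|h|\le\tau$, and hold all these outputs fixed. The means change as follows.

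- The closing state of the order's epoch changes by $h$. Later epochs are unaffected, since they start from the published state.
- At each level $j$, at most one half-block sum changes, by $h$.
- Given the published values, $\delta_j$ depends only on orders in its own level-$j$ block. So only audits in the block containing the changed order are affected, each by at most $2|h|$.

Multiplying the ratios of Laplace densities, the absolute log-likelihood ratio is at most

$$\frac{|h|}{b}\Big(1+\Big(1+\frac{\pi^2}{3}\Big)\sum_{i\ge1}2^{-i/4}\Big)\le\frac{24|h|}{b}\le\varepsilon .$$

**Quote error.** At an audit, $m-1$ is binomial with mean at most $1$. Its moments are at most those of a Poisson variable of mean $1$, so $\mathbb Em^4\le52$. Also $\mathbb E\delta_j^2\le2b_j^2$.

Hence the level-$j$ term of $L\big(R_t-\bar P(x^{(0)},\Delta)\big)$ has second moment at most $106\cdot2^jb_j^2$. By Minkowski's inequality, the quote error is at most

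$$\frac{106\,nb^2}{L^2}\Big(\sum_{i\ge1}2^{-i/4}\Big)^2\le\frac{3000\,nb^2}{L^2}.$$

When $n=1$ it is zero.

Choose $n$ to be the largest power of two with $3000\,nb^2\le L^2\sigma^2$, or $n=1$ if there is none. The fee is then at most

$$\frac{b^2}{L}\min\Big\{1,\ \frac{6000\,b^2}{L^2\sigma^2}\Big\}.\qquad∎$$
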